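# Separated Clusters Force a Multimodal Projection Exactly in Dimensions up to Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Many clustering methods, among them SCAMP [Greene et al., 2018], treat a group of observations as one cluster when its one-dimensional projections look unimodal. We ask whether well separated clusters can escape such a method even if it inspects every direction. The answer changes between dimensions three and four.

For $p\le3$, any distribution on $\mathbb R^p$ carried by two or more clusters whose mutual distances exceed their largest diameter has a projection that is not unimodal. The number, shapes and weights of the clusters are arbitrary. For every $p\ge4$, no separation independent of the number of clusters suffices. We construct equally weighted mixtures of arbitrarily distant smooth bumps, or of standard Gaussians, all of whose one-dimensional projections are unimodal. The number of components is bounded by a large power of the separation.

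For $r$-dimensional projections the critical dimension is $r+2$, when unimodality means radial monotonicity about a common center. As an application, splitting a sample into the fewest groups with small dips in all directions consistently recovers separated components with unimodal projections when $p\le3$. It can fail at any separation when $p\ge4$.

## 1 Introduction

This paper determines the dimensions in which the modes of projections can be trusted to reveal separated clusters. We first describe the question and relate it to earlier work.

Greene et al. [2018] model data as a mixture whose components have unimodal coordinates and arbitrary dependence. Their algorithm, SCAMP, searches for *$\alpha$-$m$-clusters*: sets of at least $m$ rows in which every coordinate passes the dip test of Hartigan and Hartigan [1985] at level $\alpha$. It then selects a partition from these candidates. They identify the reliance on coordinate axes as a main limitation and suggest rotating the data first. They also ask for separation conditions under which search and selection recover the number of components and the labels.

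Any such guarantee needs a union of separated components to be distinguishable from a single one. We study this requirement with all directions available, so that the choice of axes plays no role.

A law on $\mathbb R$ is *unimodal* if its distribution function is convex to the left of some point and concave to its right. An atom at that point is allowed. The *dip* $D(F)$ is the Kolmogorov distance from $F$ to the unimodal laws.

**Definition 1.** For $X\sim Q$ on $\mathbb R^p$, let $Q_\theta$ be the law of $\theta\cdot X$. We call $Q$ *projection unimodal* if every $Q_\theta$ is unimodal, and we put $D^*(Q)=\sup_{|\theta|=1}D(Q_\theta)$.

**Definition 2.** A distribution is *$\Delta$-separated* if it is carried by compact sets $C_1,\dots,C_k$ of positive mass, with $k\ge2$, such that for some $d>0$
$$\operatorname{diam}C_i\le d,\qquad \operatorname{dist}(C_i,C_j)\ge\Delta d\quad(i\ne j).\tag{1}$$

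The case $\Delta>1$ is the classical notion of compact, separated clusters [Dunn, 1974]. The question is whether some fixed $\Delta$ rules out projection unimodality.

Looking for clusters in projections goes back to projection pursuit [Friedman and Tukey, 1974; Huber, 1985]. Krause and Liebscher [2005] and Maurus and Plant [2016] use the dip as a projection index. Pavlidis et al. [2016] cut at valleys of projected densities. Magland and Barnett [2015] take projection unimodality as the definition of a cluster.

Guarantees for recursive one-dimensional splitting, such as that of Brubaker and Vempala [2008], assume a separation that grows polynomially with the number of components. Diaconis and Freedman [1984] show that *most* projections of high-dimensional data can look Gaussian, which leaves room for a revealing direction. Projection unimodality is studied under the name linear unimodality by Dharmadhikari and Joag-Dev [1988]. It is known to allow a hole in the distribution, as the uniform law on a sphere in $\mathbb R^3$ shows. To our knowledge, the dimension at which it begins to allow arbitrarily separated clusters has not been determined before.

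### 1.1 Outline of Paper

Section 2 treats dimensions up to three. Section 3 gives the construction in higher dimensions and the extension to $r$-dimensional views. Section 4 applies both results to Gaussian mixtures and to estimating the number of components. Proofs are in the appendix.

### 1.2 Summary of Contributions

- **Detection.** For $p\le3$, every $\Delta$-separated distribution with $\Delta>1$ has a multimodal projection. We bound its largest dip from below in terms of $\Delta$ and the second largest weight only (Theorem 1).
- **Concealment.** For $p\ge4$ and every $\Delta$, some $\Delta$-separated distribution with polynomially many clusters is projection unimodal (Theorem 2).
- **Higher-dimensional views.** With unimodality taken about a common center, a fixed separation forces a non-unimodal $r$-dimensional projection exactly when $p\le r+2$ (Theorems 2 and 3).
- **Recovery.** A rule that uses all directions recovers separated, projection unimodal components when $p\le3$. When $p\ge4$, there are arbitrarily separated Gaussian mixtures on which, asymptotically, the SCAMP search makes no split after any linear preprocessing (Theorem 4).

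## 2 Dipping in Three Dimensions

The argument sets two classical facts against each other. Let $X,X'$ be independent draws from $Q$ on $\mathbb R^3$.

First, the difference of two independent copies of a unimodal variable is unimodal [Hodges and Lehmann, 1954]. So if $Q$ is projection unimodal, the density of $\theta\cdot(X-X')$ is nonincreasing on $(0,\infty)$ for every $\theta$.

Second, by Archimedes' theorem, if $\theta$ is uniform on the sphere $S^2$, then $\theta\cdot z$ is uniform on $[-|z|,|z|]$. So the average over $\theta$ of these densities is constant on any interval that the distance $|X-X'|$ avoids. Under (1), the distance avoids $(d,\Delta d)$.

Nonincreasing functions with a constant average must be constant, apart from a null set of them. We therefore need a strict form of the first fact. For $h>0$ and $Y,Y'$ independent with law $F$, define
$$T(F)=\mathbb P(1<Y-Y'\le1+h)-\mathbb P(1+h<Y-Y'\le1+2h).$$

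**Lemma 1.** *If $U$ is unimodal, then $T(U)\ge0$. If the absolutely continuous part of $U$ also has density at least $\lambda>0$ on an interval of length $1+2h$, then $T(U)\ge h^2\lambda^3/8$.*

**Theorem 1.** *Let $Q$ be a probability measure on $\mathbb R^p$ with $p\le3$.*

*(a) If $Q$ is projection unimodal, then $|X-X'|$ falls with positive probability in every nonempty open subinterval of $(0,\operatorname{diam}\operatorname{supp}Q)$. In particular, $Q$ is not $\Delta$-separated for any $\Delta>1$.*

*(b) Let $0<\gamma\le1$, $w>0$ and $\varepsilon=2^{-33}\gamma^6w^3$. Let $C_1,\dots,C_k$ be compact sets satisfying (1) with $\Delta=1+\gamma$. Suppose two of them have mass at least $w$, and the complement of their union has mass at most $\varepsilon$. Then $D^*(Q)\ge\varepsilon$.*

Part (b) does not involve $k$. It applies to empirical measures, and so to any subset of the rows of a data matrix.

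Some lower bound on $\Delta$ is necessary. A mixture of the uniform law on $S^2$ and an atom at the origin is projection unimodal and $\tfrac12$-separated.

## 3 Hiding in Four Dimensions

### 3.1 The Construction

We state the construction for projections of any dimension. An *$r$-dimensional projection* of $Q$ is the law of $\Pi X$, where $\Pi$ is an $r\times p$ matrix with orthonormal rows.

**Definition 3.** A law on $\mathbb R^r$ is *star unimodal about $c$* if, apart from a possible atom at $c$, it has a density that is nonincreasing along every ray from $c$.

For $r=1$ this is ordinary unimodality with mode $c$.

The following heuristic shows the obstacle when $p=4$ and $r=1$. Scatter $k$ bumps of unit mass and width in a ball of radius $R$. At distance $s$ from the center, the expected projected density has slope of order $ks/R^3$. Its random fluctuation has order $\sqrt{k/R}$. Separation forces $k\lesssim R^4$, so the slope can dominate when $s$ is comparable to $R$, but not near the mode.

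To remove the fluctuation near the mode, we fix the *directions* of the centers to form an accurate quadrature rule on the sphere. Only their *radii* are random, each within a band of width $H\ll R$. Moving a center radially by $H$ moves its projection by about $sH/R$. The fluctuation then shrinks toward the mode at the same rate as the slope.

**Theorem 2.** *Let $p\ge4$. Let $K$ be a spherically symmetric, radially nonincreasing probability density on $\mathbb R^p$ in the Schwartz class. For every sufficiently large integer $\Delta$ there is a set $\mathcal X=-\mathcal X$ of $k$ points, with $2\le k\le\Delta^{C(p)}$ and mutual distances at least $\Delta$, with the following property. For every $1\le r\le p-3$, every $r$-dimensional projection of*
$$f=\frac1k\sum_{x\in\mathcal X}K(\cdot-x)$$
*is star unimodal about the origin. If $K$ is the standard Gaussian, the radial derivative of every such projected density is strictly negative away from the origin.*

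Taking $K$ supported in a ball of diameter one gives a projection unimodal, $(\Delta-1)$-separated distribution.

The number of clusters must grow at least linearly with the separation. A unimodal law is supported on an interval. Projecting along a line through two clusters therefore shows that a projection unimodal, $\Delta$-separated distribution has $k\ge\Delta$.

### 3.2 Higher-Dimensional Views

The restriction $r\le p-3$ in Theorem 2 cannot be relaxed.

**Theorem 3.** *For every $r\ge1$ there is a constant $\Delta_r$ such that the following holds. If $r\le p\le r+2$ and $Q$ is a $\Delta_r$-separated distribution on $\mathbb R^p$, then some $r$-dimensional projection of $Q$ is not star unimodal about the origin. If $Q$ is also symmetric about the origin, then some $r$-dimensional projection is not star unimodal about any point.*

In the first assertion the origin may be placed anywhere. For symmetric distributions, scatterplots ($r=2$) are thus guaranteed to show a failure of star unimodality at a fixed separation exactly when $p\le4$.

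## 4 Consequences and Examples

### 4.1 Gaussian Mixtures

Consider projection unimodal mixtures $\sum_iw_iN(x_i,I_p)$ with at least two components and all $w_i\ge w$. Let $\Delta_p(w)$ be the supremum of $\min_{i\ne j}|x_i-x_j|$ over these mixtures.

**Corollary 1.** *For $p\le3$ and $0<w<1/2$,*
$$\sqrt{\log(1/(2w))}\le\Delta_p(w)\le C\sqrt{\log(1/w)},$$
*where $C$ is absolute. For $p\ge4$ there is $c_p>0$ such that $\Delta_p(w)\ge w^{-c_p}$ for all sufficiently small $w$.*

Up to dimension three, the critical separation has the same order as on the line.

### 4.2 Recovering the Number of Components

We now consider a version of search and selection that uses all directions. Draw $n$ independent rows from $P$, and fix $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Call a nonempty set $S$ of rows a *candidate* if its empirical measure $Q_S$ satisfies
$$\frac{|S|}{n}D^*(Q_S)\le\delta_n.$$
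Select any partition of the rows into the fewest candidates, and let $\hat k$ be their number. Such a partition exists because single rows are candidates. The rule uses neither $k$ nor the scale $d$. We make no claim about its computational cost.

**Theorem 4.** *In (a) and (b), consider mixtures $P=\sum_{i=1}^kw_iP_i$ with $k\ge2$ and positive weights, where each $P_i$ is projection unimodal and is carried by a compact set $C_i$ as in (1).*

*(a) Let $p\le3$, $\Delta>1$ and $\gamma=\min(\Delta-1,1)$. Then $P$ has no other representation as a mixture of at most $k$ projection unimodal laws. With probability tending to one, $\hat k=k$ and, after relabeling, the fraction of misassigned rows is at most $2^{11}k^2\gamma^{-2}\delta_n^{1/3}$.*

*(b) Let $p\ge4$. For every $\Delta$ there is such a mixture for which $\mathbb P(\hat k=1)\to1$.*

*(c) Let $p\ge4$, and draw the rows of a data matrix $\mathbf X$ from a fixed Gaussian mixture given by Theorem 2. Fix $\alpha<1$ and $m$. With probability tending to one, $\mathbf XA$ is itself an $\alpha$-$m$-cluster, simultaneously for all matrices $A$ with nonzero columns.*

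In (c), the matrix $A$ may depend on the data, as it does for principal components or projection pursuit. The search phase of SCAMP, run on $\mathbf XA$, makes no split.

## 5 Concluding Discussion

Projection unimodality is a sound definition of a cluster up to dimension three, in the sense that it never merges compact, separated groups. From dimension four on it can merge groups at any separation. Any separation condition that guarantees recovery by SCAMP in these dimensions must therefore depend on the number of components or on their weights. This remains true for spherical Gaussians and with the best linear preprocessing.

The examples are very large: for $p=4$ the proof uses of order $\Delta^{151}$ components. They limit what can be guaranteed and do not describe typical data.

We have not determined the smallest possible number of components in $\mathbb R^4$. Nor have we found the best separation ratio in $\mathbb R^3$, which lies between $1/2$ and $1$. For $r\ge2$ and asymmetric distributions, we leave open whether Theorem 3 holds when the center may vary freely with the projection.

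## A Appendix: Proofs

A unimodal law has the form $U=a\delta_m+u(x)\,dx$, where $u$ is nondecreasing to the left of $m$ and nonincreasing to its right. We use the following observation.

$(*)$ *If $U$ gives mass at least $\lambda$ to each of two intervals of length at most one, then $u\ge\lambda$ almost everywhere between them.*

Indeed, let $x$ lie strictly between the intervals. If $x<m$, the left interval contains no atom and $u\le u(x)$ on it, so $u(x)\ge\lambda$. The case $x>m$ is symmetric.

### Proof of Lemma 1

Up to endpoints, the sets $I_t=\{u>t\}=(a_t,b_t)$ are nested intervals of length at most $1/t$. On $s>0$, the variable $Y-Y'$ has density
$$a\,[u(m+s)+u(m-s)]+\int_0^\infty\!\!\int_0^\infty|I_t\cap(I_{t'}-s)|\,dt\,dt'.$$
The first term is nonincreasing in $s$. Each overlap $|I_t\cap(I_{t'}-s)|$ is a trapezoidal function of $s$. It is maximal at $s=0$ because the intervals are nested. So every term contributes a nonnegative amount to $T(U)$.

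Now assume the lower bound on $u$, and take $t,t'\in(\lambda/2,\lambda)$. Both $|I_t|$ and $|I_{t'}|$ lie in $[1+2h,2/\lambda)$. Suppose they differ by at most one. By nesting, $|a_t-a_{t'}|\le1$, $|b_t-b_{t'}|\le1$ and $b_{t'}-a_t\ge1+2h$. Hence
$$|I_t\cap(I_{t'}-s)|=b_{t'}-a_t-s\qquad(1\le s\le1+2h),$$
and the pair $(t,t')$ contributes exactly $h^2$.

Group the levels $t\in(\lambda/2,\lambda)$ by the integer part of $|I_t|$. There are at most $2/\lambda$ groups. By Cauchy–Schwarz, the pairs in a common group have measure at least $(\lambda/2)^2/(2/\lambda)=\lambda^3/8$. ∎

### Proof of Theorem 1

Embedding $\mathbb R^p$ in $\mathbb R^3$ adds only rescaled projections and point masses, so assume $p=3$. Let $d\theta$ be the uniform probability on $S^2$.

Given $|X-X'|=z>0$, and with $\theta$ uniform, $\theta\cdot(X-X')$ is uniform on $[-z,z]$. The two intervals defining $T$ then have equal probability unless $1<z<1+2h$. In that case their probabilities differ by at most $h/2$. Therefore
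$$\int T(Q_\theta)\,d\theta\le\frac h2\,\mathbb P(1<|X-X'|<1+2h).\tag{2}$$

**Part (a).** Rescale so that the given subinterval contains $[1,1+2h]$ for some $h>0$. The support of $Q$ contains two points more than $1+2h$ apart, and their projections stay that far apart for an open set of $\theta$. For those $\theta$, observation $(*)$ and Lemma 1 give $T(Q_\theta)>0$. For all other $\theta$, Lemma 1 gives $T(Q_\theta)\ge0$. So the probability in (2) is positive.

Under (1) with $\Delta>1$, the support has diameter at least $\Delta d$, while $|X-X'|$ avoids $(d,\Delta d)$. This gives the last assertion.

**Part (b).** Rescale to $d=1$ and put $h=\gamma/4$. Suppose $D^*(Q)<\varepsilon$. For each $\theta$, choose a unimodal $U_\theta$ within Kolmogorov distance $\varepsilon$ of $Q_\theta$. The corresponding laws of $Y-Y'$ are within distance $2\varepsilon$, so
$$T(Q_\theta)\ge T(U_\theta)-8\varepsilon.\tag{3}$$

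Let $X_1,X_2$ be independent draws from $Q$ conditioned on the two sets of mass at least $w$. Since $|X_2-X_1|\ge1+\gamma$,
$$\int\mathbb P\big(\theta\cdot(X_2-X_1)>1+2h\big)\,d\theta\ge\frac{\gamma/2}{2(1+\gamma)}\ge\frac\gamma8.$$
The integrand is therefore at least $\gamma/16$ on a set $\Theta$ of measure at least $\gamma/16$.

Fix $\theta\in\Theta$, and choose $y$ with $\mathbb P(\theta\cdot X_1<y)\le\gamma/32\le\mathbb P(\theta\cdot X_1\le y)$. Then $\mathbb P(\theta\cdot X_2>y+1+2h)\ge\gamma/32$. So on each side of $(y,y+1+2h)$ there is an interval of length at most one with $Q_\theta$-mass at least $\gamma w/32$. Its $U_\theta$-mass is at least $\gamma w/32-2\varepsilon\ge\gamma w/64$. By $(*)$ and Lemma 1,
$$T(U_\theta)\ge\tfrac18(\gamma/4)^2(\gamma w/64)^3=2^{-25}\gamma^5w^3.$$
Outside $\Theta$ we have $T(U_\theta)\ge0$. Hence (3) gives
$$\int T(Q_\theta)\,d\theta\ge2^{-29}\gamma^6w^3-8\varepsilon=8\varepsilon.$$
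But the event in (2) requires $X$ or $X'$ to lie outside $\bigcup_i C_i$. The right side of (2) is thus at most $h\varepsilon$, a contradiction. ∎

### Proof of Theorem 2

Implied constants depend only on $p$ and $K$. A quantity is *polynomial* if it is bounded by a fixed power of $\Delta$. It is *negligible* if it is $O(\Delta^{-j})$ for every $j$.

**Step 1: The configuration.** We use Theorem 1 of Bondarenko et al. [2015]. For every integer $t\ge1$, it provides a set $V\subset S^{p-1}$ of $N\asymp t^{p-1}$ points, at mutual distances $\gtrsim1/t$, on which every polynomial of degree at most $t$ has the same average as on the sphere. Put
$$\chi=C_0\Delta^{2(p-1)},\quad J=\chi\Delta,\quad H=J\Delta,\quad B=\chi^4\Delta^7,\quad R=BH=\chi^5\Delta^9,\quad t=15R\Delta.$$

Call distinct $v,v'\in V$ *neighbors* if $\min(|v-v'|,|v+v'|)<\Delta/R$. By the spacing of $V$, the number of its points within $2\Delta/R$ of $\pm v$ is $\lesssim(t\Delta/R)^{p-1}=(15\Delta^2)^{p-1}$. Choose the integer $C_0$ so that every ball of radius two in the neighbor graph has at most $\chi$ vertices.

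Divide the radii $\mathcal A=\{R+\Delta,R+2\Delta,\dots,2R\}$ into $B$ bands of $J$ consecutive values. We assign radii by random priorities, as in Luby [1986]. Give each pair $(v,a)\in V\times\mathcal A$ an independent uniform priority. Say that $v$ *wins* $a$ if its priority at $a$ exceeds those of all its neighbors.

For each $v$ and band $b$, use fresh randomness to choose $A_{v,b}$ uniformly among the radii that $v$ wins in that band. If there are none, choose it uniformly from the band. Set
$$\mathcal X=\{\pm A_{v,b}\,v:\ v\in V,\ 1\le b\le B\}.$$
This configuration has three properties.

1. Each $A_{v,b}$ is uniform on its band, by symmetry.
2. Greedy coloring splits $V$ into $\chi$ classes such that vertices in one class have disjoint closed neighborhoods. Within a class, all the variables $A_{v,b}$ are independent.
3. Except with probability at most $NB(1-1/\chi)^J\le NBe^{-\Delta}$, every $v$ wins a radius in every band. Then $\mathcal X$ has $2NB$ points at mutual distances at least $\Delta$. Indeed, different radii differ by at least $\Delta$, and neighbors never win the same radius.

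The number $2NB$ is at most $\Delta^{C(p)}$. It remains to show, for each fixed $r\le p-3$, that the projections have the required shape with probability tending to one.

**Step 2: Reduction to linear statistics.** Let $\kappa$ be the $r$-dimensional marginal of $K$. It is a radially nonincreasing Schwartz function. Let $e$ be the first basis vector of $\mathbb R^r$. Choose $\delta\in(0,1)$ and $s_0\ge6$ so that $\kappa(y)\ge\kappa(0)/2$ for $|y|\le3\delta$, and $\kappa(y)\le\kappa(0)/4$ for $|y|\ge s_0$. Define
$$h_s(z)=\begin{cases}-(\partial_1^2\kappa)(se-z),&0\le s<s_0,\\ -(\partial_1\kappa)(se-z),&s\ge s_0,\end{cases}\qquad S(\Pi,s)=\sum_{v,b}h_s(A_{v,b}\Pi v).$$
It suffices to prove that
$$S(\Pi,s)>0\quad\text{for all }\Pi\text{ and }0\le s\le2R.\tag{4}$$

To see this, let $F(s)=\sum_{x\in\mathcal X}\kappa(se-\Pi x)$. This function is even, so $F'(0)=0$. Applying (4) to $\Pi$ and $-\Pi$ gives $F''<0$ on $[0,s_0)$ and $F'<0$ on $[s_0,2R]$. For $s>2R$, every term of $F'$ is nonpositive, and is negative when $K$ is Gaussian. Varying $\Pi$ covers every ray in every projection.

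**Step 3: One sphere.** Put $\beta=(p-r-2)/2\ge1/2$. The projection of the uniform law on the sphere of radius $a$ has density
$$g_a(z)=c\,a^{-r}(1-|z|^2/a^2)_+^\beta.$$
Let $a\in\mathcal A$ and $s\ge s_0$. Write $z^*$ for $z$ with its first coordinate negated. Since $\beta>0$, we may integrate by parts to obtain
$$\int h_sg_a=\int_{z_1>0}(-\partial_1g_a)(z)\,[\kappa(se-z)-\kappa(se-z^*)]\,dz.$$
Both factors in the integrand are nonnegative, so $\int h_sg_a\ge0$.

If also $a\ge s$, restrict the integral to the ball $|z-(s-2\delta)e|\le\delta$. There the bracket is at least $\kappa(0)/4$, while $z_1\ge s/2$ and $a-|z|\asymp1+a-s$. This gives
$$\int h_sg_a\gtrsim(1+s)\,R^{-r-2}\Big(\frac{1+a-s}{R}\Big)^{\beta-1}.\tag{5}$$

The bound (5) also holds for $0\le s<s_0$. Split $g_1$ into a smooth, compactly supported function that equals $g_1$ on $|z|\le1/2$ and a remainder, and rescale both by $a$. By dominated convergence, the smooth part contributes $a^{-r-2}(2\beta c+o(1))$, uniformly in $s<s_0$. The remainder is supported in $|z|\ge a/2$, so its contribution is negligible.

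**Step 4: The mean.** Let $m_s(z)=(1+|z-se|^2)^{-p}$. We claim that for $\varphi=h_s$ or $\varphi=m_s$,
$$\frac1N\sum_{v\in V}\varphi(a\Pi v)-\int\varphi\,g_a\quad\text{is negligible, uniformly in }s,\ a\in\mathcal A\text{ and }\Pi.\tag{6}$$
Write $\varphi$ as a Fourier integral. Its transform decays faster than any power, uniformly in $s$, so the frequencies $|\xi|>\Delta$ contribute negligibly. For $|\xi|\le\Delta$, the function $v\mapsto e^{ia\xi\cdot\Pi v}$ differs on the sphere from its Taylor polynomial of degree $t$ by at most $(2R\Delta)^{t+1}/(t+1)!\le2^{-t}$. That polynomial is averaged exactly by $V$. This proves (6).

Fix $0\le s\le2R$, and put
$$L=1+2R-s,\qquad M=\frac NJ\,R^{-r-\beta}L^{\beta+1}.$$
Since $N\gtrsim R^{p-1}=R^{r+1+2\beta}$, $\beta\ge1/2$ and $1\le L\le3R$,
$$M\gtrsim\frac{(RL)^{3/2}}J,\qquad\frac{L^2}M\lesssim\frac JR.\tag{7}$$

By property 1, $\mathbb ES=J^{-1}\sum_{a\in\mathcal A}\sum_v h_s(a\Pi v)$. At least $L/(4\Delta)$ radii satisfy $a-s\ge(2R-s)/2$, and for these $1+a-s\asymp L$. The remaining radii have $\int h_sg_a\ge0$. Hence (5) and (6) give
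$$\mathbb ES(\Pi,s)\gtrsim\frac{(1+s)M}{\Delta RL}.\tag{8}$$
By (7), the right side tends to infinity uniformly in $s$, so it absorbs the negligible errors.

We also need an upper bound for $m_s$. At most $1+(2R-|z|)_+$ radii exceed $|z|$, and $1+(2R-|z|)_+\le L(1+|z-se|)$. Therefore
$$\sum_{a\in\mathcal A}g_a(z)\lesssim R^{-r-\beta}L^{\beta+1}(1+|z-se|)^{\beta+1}.$$
Since $2p>r+\beta+1$, we can integrate this against $m_s$. With (6), this gives
$$\sum_{v,b}\mathbb E\,m_s(A_{v,b}\Pi v)\lesssim M.\tag{9}$$

**Step 5: The fluctuation.** Put $\omega=(1+s)H/R$. Let $a,a'$ lie in one band, and write $z=a\Pi v$ and $z'=a'\Pi v$. We claim that
$$|h_s(z)-h_s(z')|^2\lesssim\omega^2\,[m_s(z)+m_s(z')].\tag{10}$$
If $\omega\ge1/2$, this follows from $h_s^2\lesssim m_s$. If $\omega<1/2$, note that
$$|z-z'|\le H|z|/R\le\omega\,(1+|z-se|).$$
Every $y$ on the segment from $z$ to $z'$ then satisfies $1+|y-se|\ge(1+|z-se|)/2$. Now (10) follows from $|\nabla h_s(y)|\lesssim(1+|y-se|)^{-p-1}$.

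By (10), each centered summand of $S$ is $O(\omega)$. By (9) and (10), the variances of the summands add up to $O(\omega^2M)$. Apply Bernstein's inequality within each color class, a device familiar from Janson [2004]. Since $M\ge\Delta$, with probability at least $1-2\chi e^{-\Delta}$ we have
$$|S-\mathbb ES|\lesssim\chi\,\omega\sqrt{M\Delta}.$$
The factor $1+s$ in $\omega$ cancels against the one in (8). Using (7), on the same event
$$\Big(\frac{S-\mathbb ES}{\mathbb ES}\Big)^2\lesssim\chi^2H^2\Delta^3\,\frac{L^2}M\lesssim\frac{\chi^2H^2\Delta^3J}R=\frac1\Delta.$$

**Conclusion.** For large $\Delta$, each fixed pair $(\Pi,s)$ therefore has $S(\Pi,s)\ge1$, except with probability $2\chi e^{-\Delta}$. On each of the ranges $[0,s_0)$ and $[s_0,2R]$, the function $S$ is Lipschitz in $(\Pi,s)$ with a deterministic constant $O(NBR)$. This constant is polynomial. A union bound over a net of polynomial size in each range now proves (4) with probability tending to one. ∎

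### Proof of Theorem 3

**Step 1: A quadratic inequality.** Let $\nu$ be compactly supported and star unimodal about $0$ in $\mathbb R^r$, and let $\varphi\ge0$ be smooth. A change of variables shows that $t^r\int\varphi(ty)\,d\nu$ is nondecreasing in $t>0$, as in Olshen and Savage [1970]. Differentiating at $t=1$ gives
$$\int\mathcal L\varphi\,d\nu\ge0,\qquad\mathcal L=r+y\cdot\nabla.\tag{11}$$
For a center $c$, the same holds with $y-c$ in place of $y$ in $\mathcal L$. A symmetric law that is star unimodal about $c$ is also star unimodal about $-c$, and averaging the two inequalities gives (11). For both assertions it therefore suffices to refute (11) for some projection.

Suppose that (11) holds for every projection. If $p<r+2$, embed $\mathbb R^p$ in $\mathbb R^{r+2}$. Almost every $\Pi$ restricts to a map of rank $r$, and (11) is preserved by invertible linear maps. So we may assume that $p=r+2$ and that (11) holds for almost every $\Pi$.

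Write $\mathcal L=r+x\cdot\nabla_x$ and $\mathcal L'=r+x'\cdot\nabla_{x'}$ on $\mathbb R^p$. These operators commute with composition by $\Pi$. Applying (11) in each variable gives, for every smooth $\Psi\ge0$,
$$\mathbb E_\Pi\iint\mathcal L\mathcal L'\,\Psi(\Pi x,\Pi x')\,dQ(x)\,dQ(x')\ge0,\tag{12}$$
where $\Pi$ is uniformly distributed.

Rescale to $d=1$ and let $\Delta$ be large. Constants below depend only on $r$. Let $w_i$ and $\bar x_i$ be the mass and conditional mean of $C_i$. Call $i$ *outer* if $|\bar x_i|\ge p$. At most one index is not outer, so
$$E=\sum_{i\text{ outer}}w_i^2|\bar x_i|^2>0.$$

Fix a smooth radial $\psi\ge0$ on $\mathbb R^r$ that equals $|y|^2$ for $|y|\le1$ and vanishes for $|y|\ge2$. Put $G(z)=\mathbb E_\Pi\psi(\Pi z)$. Since $p=r+2$, the vector $\Pi z$ is uniform on the ball of radius $|z|$. Hence
$$G(z)=\tfrac rp|z|^2\quad(|z|\le1),\qquad G(z)=\Gamma(z):=c\,|z|^{2-p}\quad(|z|\ge2),$$
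with $c>0$. Define $I_{ij}=\iint_{C_i\times C_j}\mathcal L\mathcal L'G(x-x')\,dQ\,dQ$.

**Step 2: Diagonal terms.** Direct calculation gives
$$\mathcal L\mathcal L'|x-x'|^2=r(r+2)|x-x'|^2-2x\cdot x'.$$
Since $r(r+2)\le p^2$, it follows that
$$\sum_{i\text{ outer}}I_{ii}\le-\tfrac rp\,E.\tag{13}$$

**Step 3: Off-diagonal terms.** The function $\Gamma(x-x')$ is homogeneous of degree $-r$ in $(x,x')$. Euler's identity gives $\mathcal L\mathcal L'\Gamma=(x\cdot\nabla_x)(x'\cdot\nabla_{x'})\Gamma$.

Let $b$ be a smooth radial probability density supported in $|x|\le\Delta/4$, with $\|b\|_2^2\lesssim\Delta^{-p}$. Since $\Gamma$ is harmonic away from the origin, $\Gamma*b*b=\Gamma$ on $|z|>\Delta/2$. Let $V_i$ be the convolution of $b$ with the vector measure $x\,1_{C_i}(x)\,dQ(x)$. For $i\ne j$, integration by parts gives $I_{ij}=\mathcal B(V_i,V_j)$, where
$$\mathcal B(V,W)=\iint\Gamma(x-x')\operatorname{div}V(x)\operatorname{div}W(x')\,dx\,dx'.$$
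The Fourier transform of $\Gamma$ is a positive multiple of $|\xi|^{-2}$, so $0\le\mathcal B(V,V)\lesssim\|V\|_2^2$. The fields $V_i$ have disjoint supports. Summing over outer indices,
$$\sum_{i\ne j}I_{ij}\le\mathcal B\Big(\sum_iV_i,\sum_iV_i\Big)\lesssim\sum_i\|V_i\|_2^2\lesssim\Delta^{-p}E.\tag{14}$$

If every index is outer, take $\Psi(y,y')=\psi(y-y')$. Then (13) and (14) contradict (12) for large $\Delta$.

**Step 4: A central cluster.** Suppose one index is not outer. Its cluster lies in $|x|\le p+1$, and all other means satisfy $|\bar x_i|\ge\Delta/2$. Choose a smooth $\zeta:\mathbb R^r\to[0,1]$ that vanishes on $|y|\le p+2$ and equals one on $|y|\ge p+3$. Take
$$\Psi(y,y')=\zeta(y)\zeta(y')\psi(y-y').$$
The central cluster now contributes nothing to (12).

The difference $\Psi-\psi(y-y')$ is a fixed smooth function supported in $|y|,|y'|\le p+5$. Let $\mathcal T(\Pi)$ be the set of outer $i$ with $|\Pi\bar x_i|\le p+6$. The left side of (12) differs from $\sum_{i,j\text{ outer}}I_{ij}$ by at most a constant times
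$$\mathbb E_\Pi\Big(\sum_{i\in\mathcal T}w_i\Big)^2\le\mathbb E_\Pi\Big[\sum_{i\in\mathcal T}w_i^2|\bar x_i|^p\sum_{j\in\mathcal T}|\bar x_j|^{-p}\Big].$$

The means indexed by $\mathcal T$ lie within a bounded distance of the two-dimensional plane $\ker\Pi$. They are at least $\Delta/2$ from each other and from the origin. Since $p>2$, the second sum is $O(\Delta^{-p})$. Also $\mathbb P(i\in\mathcal T)\lesssim|\bar x_i|^{-r}$, and $p-r=2$. The error is therefore $O(\Delta^{-p}E)$, and (13) and (14) again contradict (12). ∎

### Proof of Corollary 1

Let $p\le3$, and let $\Delta$ be the smallest distance between means. The balls of radius $\Delta/6$ about the means satisfy (1) with ratio two. Each component puts mass at most $3e^{-\Delta^2/144}$ outside its ball. If this is at most $2^{-36}w^3$, then Theorem 1(b) applies with $\gamma=1$ and weight $w/2$. This proves the upper bound.

For the lower bound, take two components with weights $1-w$ and $w$, at distance $\sqrt{\log(1/(2w))}$. Up to translation and reflection, a projection is $(1-w)N(0,1)+wN(a,1)$ with $0\le a\le\sqrt{\log(1/(2w))}$. For $a>0$, its critical points lie in $(0,a)$ and solve
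$$\log\frac s{a-s}-as+\frac{a^2}2=\log\frac w{1-w}.$$
The left side is increasing for $s<\min(a,1/a)$. For $1/a\le s<a$, it is at least
$$-2\log a-a^2/2>-a^2\ge\log(2w)>\log\frac w{1-w}.$$
So there is only one critical point.

For $p\ge4$, apply Theorem 2 with $\Delta=\lfloor w^{-1/C(p)}\rfloor$. ∎

### Proof of Theorem 4

Half-spaces form a Donsker class for every distribution [van der Vaart and Wellner, 1996]. In particular, empirical measures converge at rate $n^{-1/2}$ in probability, uniformly over half-spaces.

**Part (a).** By Theorem 1(a), every projection unimodal component in a representation of $P$ is carried by a single $C_i$. This gives uniqueness.

With probability tending to one, the $k$ true groups are candidates, so $\hat k\le k$. Put $a_n=2^{11}\gamma^{-2}\delta_n^{1/3}$. Suppose a set $S$, with $\pi=|S|/n$, contains more than $a_nn$ rows from each of two components. Theorem 1(b) gives
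$$\pi D^*(Q_S)>2^{-33}\gamma^6a_n^3/\pi^2\ge\delta_n,$$
so $S$ is not a candidate. Each candidate thus contains more than $a_nn$ rows from at most one component.

With probability tending to one, every component supplies more than $ka_nn$ rows. It then supplies more than $a_nn$ rows to some selected group. Distinct components give distinct groups, so $\hat k=k$. Under this matching, at most $k^2a_nn$ rows are misassigned.

**Part (b).** Use Theorem 2 with a compactly supported $K$. Since $D^*(P)=0$, the whole sample is a candidate with probability tending to one.

**Part (c).** Let $F_\theta$ and $F_{n,\theta}$ be the true and empirical distribution functions in direction $\theta$, and put $Z_\theta=\sqrt n(F_{n,\theta}-F_\theta)$. Fix $\delta>0$. By the Donsker property there are $\eta>0$ and $M<\infty$ such that, for large $n$, the following holds with probability at least $1-\delta$. For all $\theta$, we have $|Z_\theta|\le M$, and $Z_\theta$ oscillates by at most $\delta$ on every interval of $F_\theta$-mass at most $\eta$.

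The projected densities are uniformly bounded and tight. So there is a finite smooth partition of unity $(\varphi_j)$ on $\mathbb R$ whose supports are intervals of $F_\theta$-mass at most $\eta$ for every $\theta$. We may take each $\varphi_j$ to be constant near $0$ and near $\pm\infty$. Choose $s_j$ in the support of $\varphi_j$, with $s_j=\pm\infty$ for the unbounded supports, and set
$$\tilde Z_\theta=\sum_jZ_\theta(s_j)\varphi_j.$$
Then $|\tilde Z_\theta-Z_\theta|\le\delta$. The second derivative $\tilde Z_\theta''$ is uniformly bounded and is supported in a fixed compact set that avoids $0$.

On that set, $|F_\theta''|$ is bounded away from zero uniformly in $\theta$, by Theorem 2 and compactness. For large $n$, the function $F_\theta+\tilde Z_\theta/\sqrt n$ is therefore convex on $(-\infty,0]$ and concave on $[0,\infty)$, with limits $0$ and $1$. It is a unimodal distribution function within $\delta/\sqrt n$ of $F_{n,\theta}$. Hence $\sup_\theta\sqrt n\,D(F_{n,\theta})\to0$ in probability.

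The dip test is calibrated on uniform samples. For these, $\sqrt n$ times the dip converges in law to the dip of a Brownian bridge [Hartigan and Hartigan, 1985, Theorem 3]. That limit is almost surely positive, because a Brownian bridge is neither convex nor concave on any interval. So the p-values tend to one in probability, uniformly over directions. Every column of $\mathbf XA$ is a rescaled projection, which completes the proof. ∎
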